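# Divergence of the Multi-Batch L-BFGS Method, and the Shortest Delay That Prevents It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how soon a stochastic L-BFGS method may use a curvature pair after computing it. The multi-batch method computes each pair on the overlap of two consecutive batches and uses it at once, so the Hessian approximation shares data with the gradient that it multiplies. We show that this can cause divergence, under independent node failures and under forced overlaps. For any memory size, we construct smooth strongly convex functions of three variables, with a common minimizer, on which the expected error grows exponentially for every small constant step length. Along the divergent runs, all Hessians and Hessian approximations are arbitrarily close to the identity. Too little overlap is also harmful: online L-BFGS with random reshuffling can diverge. For five sampling schemes, we determine exactly how long the pairs must be held back to guarantee convergence.

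**AMS Subject Classification:** 90C53; 90C15; 90C25.

## 1. Introduction

Training sets in machine learning are often too large to be processed at every iteration, and quasi-Newton methods must then work with batches that change. A gradient difference is informative about curvature when both gradients come from the same data. Online L-BFGS [16] ensures this by evaluating each batch twice. The multi-batch L-BFGS method of Berahas, Nocedal and Takáč [1], developed further by Berahas and Takáč [2], avoids that cost by taking differences on the *overlap* of consecutive batches. The same device lets it proceed when some compute nodes fail to respond.

The standard analysis of such methods [2, 6, 13] bounds the eigenvalues of the inverse Hessian approximation $H_k$, and then treats $H_k$ as fixed while averaging over the current batch. Meng et al. [11] obtain linear convergence in this way under *interpolation*, i.e., when all component functions have the same minimizer. Independence of $H_k$ and the batch is also invoked for progressive batching [4]. However, the overlap that produces the newest pair is part of the current batch. Hence $H_k$ depends on that batch even when the batches are independent.

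Our purpose is to find out *how old a curvature pair must be before it is safe to use*. One might expect the dependence to cost only some accuracy, and nothing under interpolation. We show instead that it can drive the iterates to infinity on strongly convex interpolating problems, however small the step length. The relevant quantity is the *excess overlap* between the newest curvature sample and the current batch, measured against what chance would give. It is positive for the multi-batch method and negative for online L-BFGS with reshuffling, and either sign permits divergence. We then prove convergence at the first delay not covered by our counterexamples. Node failures require one extra iteration, whereas reshuffling requires a lag of a full epoch.

Bias caused by a dependent preconditioner is known in other settings. Reddi et al. [15] showed that Adam can converge to a wrong point. Zhou et al. [18] and Li and Orabona [9] remove such dependence by delaying the preconditioner, and we borrow this remedy. Nayak et al. [14] correct the bias by sample splitting. Zhang et al. [17] show that step sizes learned from in-sample feedback can prevent convergence even with a common minimizer. Those works do not treat secant updates. The classical BFGS counterexamples [7, 10], from which we take the plan of designing a path first and a function around it, are deterministic and nonconvex. To our knowledge, neither the divergence proved here nor the exact delays were known.

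Section 2 specifies the method and the sampling schemes. Section 3 contains the divergence and convergence results, and Section 4 discusses their scope.

## 2. A Lagged Multi-Batch Method

We consider the problem
$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w),$$
with minimizer $w^\star$ and optimal value $F^\star$. A *sample* $U$ is a nonempty list of indices, and $\pi_U\in\mathbb R^n$ is its vector of relative frequencies. We write $F^U=\sum_i\pi_U(i)f_i$ and, for $a\in\mathbb R^n$, $a(U)=\pi_U^Ta$.

### 2.1 Specification of the Method

Iteration $k$ has a batch $S_k$ and a curvature sample $O_k$. The BFGS update of a matrix $H$ by a pair $(s,y)$ is
$$H\leftarrow\Big(I-\frac{sy^T}{y^Ts}\Big)H\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts},\tag{2.1}$$
and the new matrix satisfies the secant equation $Hy=s$.

> **Algorithm 1** (Multi-batch L-BFGS with lag $\nu$)
>
> **Input:** $w_0$, memory $m\ge1$, lag $\nu\ge1$, step lengths $\alpha_k>0$. For $k=0,1,2,\dots$:
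>
> 1. Collect the pairs $(s_j,y_j)$ with $k-\nu-m<j\le k-\nu$, $j\ge0$ and $s_j\ne0$.
> 2. If there are none, set $H_k=I$. Otherwise start from $\frac{s^Ty}{y^Ty}I$, where $(s,y)$ is the newest of them, and obtain $H_k$ by applying (2.1) with each pair, oldest first.
> 3. Set $w_{k+1}=w_k-\alpha_kH_k\nabla F^{S_k}(w_k)$.
> 4. Store $s_k=w_{k+1}-w_k$ and $y_k=\nabla F^{O_k}(w_{k+1})-\nabla F^{O_k}(w_k)$.

The choice $\nu=1$ is the usual method, [2, Algorithm 1]. A longer lag requires more storage but no more gradients.

### 2.2 Sample Generation

**Fault-Tolerant Sampling.** Each $f_i$ is the loss on one node, and $S_k$ is the set of nodes that respond. The $S_k$ are independent and identically distributed, with a law that is invariant under relabeling of the nodes, and $O_k=S_k\cap S_{k+1}$. We assume that $\mathbb P(|S_k|<n)>0$, and that $|S_k|>n/2$ always, so that the overlap is nonempty. For example, each node may fail independently with any probability $p\in(0,1)$, conditioned on a majority responding. For this scheme we set $L=1$.

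**Multi-Batch Sampling.** Fix $1\le\ell\le b$ with $b+\ell<n$. Ordered blocks $B_k$, $k\in\mathbb Z$, of $b$ distinct indices are generated in one of two ways.

- *Independent blocks* are drawn uniformly and independently. We set $L=1$.
- *Reshuffled blocks* come in epochs of $L=n/b$ blocks, where $b$ divides $n$. Each epoch cuts a fresh uniform permutation into consecutive pieces.

Let $O_k$ consist of the last $\ell$ entries of $B_k$. With a *forced overlap*, $S_k$ is $O_{k-1}$ followed by $B_k$. With a *subsampled overlap*, $S_k=B_k$.

A forced overlap with reshuffled blocks is the first strategy of [2, Section 2.2], with the overlap carried across epochs. A subsampled overlap with independent blocks is the second. A subsampled overlap with $\ell=b$ gives the curvature pairs of online L-BFGS.

We will show that the shortest safe lag $\nu^\star$ is as follows.

| Scheme | $\nu^\star$ |
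|---|---|
| Subsampled overlap, independent blocks | $1$ |
| Fault-tolerant | $2$ |
| Forced overlap, independent blocks | $2$ |
| Subsampled overlap, reshuffled blocks | $L$ |
| Forced overlap, reshuffled blocks | $L+1$ |

Let $(O,S)$ denote the pair $(O_{k-\nu},S_k)$, where $k$ is drawn uniformly from $\{\nu,\dots,\nu+L-1\}$, independently of the samples. We define the *excess overlap* as
$$\theta_\nu=n\,\mathbb E[\pi_O^T\pi_S]-1 .$$

## 3. Convergence Analysis

We first treat lags $\nu<\nu^\star$, for which the matrix and the batch are dependent, and then lags $\nu\ge\nu^\star$.

### 3.1 Dependent case

The divergence result uses only the following properties of the sampling.

**Assumptions A**

1. *The samples have bounded length, and the law of the sequence $\{(S_k,O_k)\}$ is invariant under relabeling of $\{1,\dots,n\}$.*
2. *This law is invariant under the shift $k\to k+L$. For each $k$, the terms with index at most $k$ are independent of those with index greater than $k+L$.*
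3. *Either $\theta_\nu>0$; or $\theta_\nu<0$, every $O_k$ consists of $\ell\le n-2$ distinct indices, and every $S_k$ has fewer than $n$ entries.*

**Lemma 3.1.** *Each scheme of Section 2.2 satisfies Assumptions A when $1\le\nu<\nu^\star$.*

*Proof.* Only the sign of $\theta_\nu$ needs checking. For the fault-tolerant and forced schemes with $\nu=1$, every entry of $O$ occurs in $S$. Thus $\pi_O^T\pi_S\ge1/|S|$ and $\theta_1\ge\mathbb E[n/|S|]-1>0$.

The remaining cases have reshuffled blocks. Let $U$ be $B_i$ or $O_i$, and let $j<i$. The mean of $n\pi_{O_j}^T\pi_U-1$ is $-1$ if blocks $i$ and $j$ lie in the same epoch, and $0$ otherwise. For a subsampled overlap and $\nu<L$, this gives $\theta_\nu=-(1-\nu/L)<0$. For a forced overlap and $2\le\nu\le L$, it gives
$$\theta_\nu=-\frac{b}{b+\ell}\Big(1-\frac\nu L\Big)-\frac{\ell}{b+\ell}\Big(1-\frac{\nu-1}L\Big)<0.\qquad\square$$

Informally, the construction works as follows. Write $w=(x,z)\in\mathbb R^2\times\mathbb R$, and suppose that locally $f_i\approx\frac12\|w\|^2+\sigma_i\psi(w)$, where $N=\partial_z\psi$ is large and $\nabla^2\psi$ is small. Every step is then nearly vertical, and the secant equation forces $H_ke_z\approx e_z-\sigma(O)\nabla N$. The mean direction therefore contains the term $\mathbb E[\sigma(O)\sigma(S)]N\nabla N$. With positive excess overlap, the method climbs toward larger gradient noise. We shape $N$ as a ridge that rises slowly along a tightly wound spiral, so that this term outweighs the pull of the minimizer.

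We begin by assigning a curvature $a_i$ and a noise coefficient $\sigma_i$ to each index. Unequal curvatures allow us to reverse the sign of the effect when $\theta_\nu<0$.

**Lemma 3.2.** *If Assumptions A hold, there exist $a,\sigma\in\mathbb R^n$, with $a_i\ge\frac34$ and $|\sigma_i|\le\frac12$, such that $\sigma(S_k)\neq0$ for every batch that can occur, and*
$$\mathbb E\Big[\frac{\sigma(S)}{a(O)}\Big]=0,\qquad \bar X:=\mathbb E\Big[\frac{\sigma(O)\sigma(S)}{a(O)^2}\Big]>0.\tag{3.1}$$
*If $\theta_\nu>0$, then $a$ can be taken arbitrarily close to the all-ones vector $\mathbf 1$.*

*Proof.* The bound on $\sigma$ can be achieved by rescaling at the end. By A.1, $\mathbb E\pi_S=\mathbf 1/n$.

Suppose that $\theta_\nu>0$. Let $\sigma^0=(n-1,-1,\dots,-1)$, so that $\sigma^0(U)=n\pi_U(1)-1$. Then $\mathbb E\sigma^0(S)=0$, and by symmetry
$$\mathbb E[\sigma^0(O)\sigma^0(S)]=\frac1n\sum_i\mathbb E\big[(n\pi_O(i)-1)(n\pi_S(i)-1)\big]=\theta_\nu .$$
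For small $h>0$, set $a=\mathbf 1+h\sigma^0$ and $\sigma=\sigma^0+c_h\mathbf 1$, where
$$c_h=-\frac{\mathbb E[\sigma^0(S)/a(O)]}{\mathbb E[1/a(O)]}=h\theta_\nu+\mathcal O(h^2).$$
The first condition in (3.1) holds, and $\bar X\to\theta_\nu$ as $h\to0$. The numbers $\sigma^0(S_k)$ take finitely many values, while $c_h$ is nonzero and tends to zero. Hence $\sigma(S_k)\ne0$ for small $h$.

Suppose now that $\theta_\nu<0$. As a set, $O$ is uniform among the sets of size $\ell$. By symmetry, $\mathbb E[\pi_S\mid O]=\rho\pi_O+(1-\rho)\mathbf 1/n$ for a constant $\rho$. Then $\theta_\nu=\rho(n/\ell-1)$, so $\rho<0$. Set
$$(a_i,\sigma_i)=\begin{cases}(\ell+1,\ \ell+2),&i=1,\\(1,\ 2),&2\le i\le\ell+1,\\(R,\ t),&i>\ell+1.\end{cases}$$
Let $\mu=2\rho+(1-\rho)\frac1n\sum_i\sigma_i$. Since $\ell\le n-2$, this is a nonconstant affine function of $t$, and we use it as the free parameter.

The triple $(a(O),\sigma(O),\mathbb E[\sigma(S)\mid O])$ equals $(1,2,\mu)$ for $O=\{2,\dots,\ell+1\}$. It equals $(2,3,\mu+\rho)$ for the other $\ell$ sets $O\subset\{1,\dots,\ell+1\}$. All remaining sets have $a(O)\ge R/\ell$. Thus the two expectations in (3.1), multiplied by $\binom n\ell$, are polynomials in $\mu$ of degree at most one and two. As $R\to\infty$, their coefficients converge to those of
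$$\mu+\frac\ell2(\mu+\rho)\qquad\text{and}\qquad2\mu+\frac{3\ell}4(\mu+\rho).$$
The first limit vanishes at $\mu=-\rho\ell/(\ell+2)>0$, where the second equals $\mu/2>0$. So (3.1) has a solution for large $R$.

Fix such an $R$. The first condition in (3.1) confines $\sigma$ to a hyperplane whose normal $\mathbb E[\pi_S/a(O)]$ has positive entries, and the second condition is open. Each $\pi_{S_k}$ has a zero entry, so the finitely many hyperplanes $\sigma(S_k)=0$ differ from this one. A small perturbation within it avoids them all. $\square$

We fix $a$, $\sigma$ and $m$, and introduce a small parameter $\epsilon>0$. For the rest of Section 3.1, constants in $\mathcal O(\cdot)$ may depend on the scheme and on $\nu,m,a,\sigma$. They do not depend on $\epsilon$, the point, the iteration or the step lengths. We choose $\epsilon$ first, and then a bound $\bar\alpha$ on the step lengths.

Let $(r,\phi)$ be polar coordinates for $x$, and let $e_r,e_\phi,e_z$ be the associated orthonormal frame. Define
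$$K=\epsilon^{-3},\qquad u\equiv K\log r-\phi\pmod{2\pi},\quad u\in(-\pi,\pi],\qquad v=\frac{z}{\epsilon^{16}r}.$$
The curve $u=v=0$ is a logarithmic spiral. Around it we place the tubes
$$\mathcal T=\{r\ge8,\ |u|\le1,\ |v|\le1\}\ \subset\ \mathcal T^+=\{r>6,\ |u|<\tfrac43,\ |v|<\tfrac43\},$$
and the vector field $V=-ue_r+e_\phi-ve_z$. Wherever $r>0$ and $|u|<\pi$,
$$r\nabla\phi=e_\phi,\qquad r\nabla u=Ke_r-e_\phi,\qquad r\nabla v=\epsilon^{-16}e_z-ve_r.\tag{3.2}$$
On $\mathcal T^+$, the derivatives of order $j=1,2$ of $\log r,\phi,u,v$ and $V$ are bounded by $C_\epsilon r^{-j}$, where $C_\epsilon$ depends only on $\epsilon$. In particular, for some $c_\epsilon>0$, the ball of radius $c_\epsilon r$ about any point of $\mathcal T$ lies in $\mathcal T^+$.

**Lemma 3.3.** *For small $\epsilon$, there exist $G,\psi\in C^\infty(\mathbb R^3)$ and $\Lambda<\infty$ such that the functions*
$$f_i(w)=\frac{a_i}2\|w\|^2+G(w)+\sigma_i\psi(w)\tag{3.3}$$
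*satisfy $\nabla f_i(0)=0$ and $\frac12I\preceq\nabla^2f_i\preceq\Lambda I$ on $\mathbb R^3$. On $\mathcal T^+$ we have $G=0$ and*
$$\nabla\psi=\epsilon^{-2}re_z+\mathcal O(r),\qquad\nabla^2\psi=\mathcal O(\epsilon),\qquad(\nabla^2\psi)e_z=\epsilon V+\mathcal O(\epsilon^2).\tag{3.4}$$

*Proof.* Fix a smooth even function $\zeta$ that equals $1$ on $[0,2]$, vanishes on $[3,\infty)$ and is nonincreasing in between. Put
$$P(t)=t\zeta(t),\qquad Q(t)=\frac{t^3}6\zeta(t),\qquad\Phi(t)=\int_0^tP.$$
Then $\Phi''=\zeta+t\zeta'\le1$, and $\Phi(t)=t^2/2$ for $|t|\le2$. On $\mathbb R^2$, put
$$A=\Big(1-\frac{P(u)}K\Big)\big(1-\zeta(r)\big),\qquad\chi=\zeta(3u/2)\big(1-\zeta(r/2)\big).$$
Both functions vanish for $r\le2$. They are smooth, because $P(u)$ and $\zeta(3u/2)$ vanish near $u=\pm\pi$. Their derivatives of order $j\le2$ are $\mathcal O((K/r)^j)$.

For $E\in\{A,\chi\}$, $\Psi\in\{P,Q,\Phi\}$ and $\omega>0$, define the smooth function
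$$J[E,\Psi,\omega](x,z)=E(x)\,(\omega r)^2\,\Psi\big(z/(\omega r)\big),$$
taken to be zero for $r\le2$. Since $\Psi'$ has compact support, the derivatives of order $j\le2$ of $q(x,z)=r^2\Psi(z/r)$ are $\mathcal O(r^{2-j})$. Applying the product rule to $J=\omega^2E(x)q(x,z/\omega)$ gives
$$J_{xx}=\mathcal O(\omega^2K^2),\qquad J_{xz}=\mathcal O(\omega K),\qquad J_{zz}=E\,\Psi''\big(z/(\omega r)\big).$$
We use three such functions, whose Hessian blocks are therefore as follows.

| Function | $xx$ | $xz$ | $zz$ |
|---|---|---|---|
| $J_1=\epsilon^{-11}J[A,P,\epsilon^9]$ | $\mathcal O(\epsilon)$ | $\mathcal O(\epsilon^{-5})$ | $\mathcal O(\epsilon^{-11})$ |
| $J_2=\epsilon J[\chi,Q,\epsilon^{16}]$ | $\mathcal O(\epsilon^{27})$ | $\mathcal O(\epsilon^{14})$ | $\epsilon\chi Q''(v)$ |
| $J_3=\epsilon^{-12}J[\chi,\Phi,\epsilon^{16}]$ | $\mathcal O(\epsilon^{14})$ | $\mathcal O(\epsilon)$ | $\epsilon^{-12}\chi\Phi''(v)$ |

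Set
$$\psi=J_1-J_2,\qquad G=\tfrac12\epsilon^{-12}z^2-J_3 .$$
The Hessians of the $f_i$ are bounded, and $\nabla f_i(0)=0$ because $J_1,J_2,J_3$ vanish near the origin.

For the lower bound, let $\mathcal U=\{r>4,\ |u|<2,\ |v|<3\}$. Outside $\mathcal U$ we have $\chi\Phi''(v)=0$. The three blocks of $\nabla^2f_i$ are then $a_iI+\mathcal O(\epsilon)$, $\mathcal O(\epsilon^{-5})$ and $\epsilon^{-12}(1+\mathcal O(\epsilon))$. The $zz$ entry of $\nabla^2f_i-\frac12I$ is positive, and its Schur complement is $(a_i-\frac12)I+\mathcal O(\epsilon)\succ0$.

Inside $\mathcal U$ we have $J_1=zN(x)$ with $N=\epsilon r(K-u)$. By (3.2), the large terms in $\nabla N$ cancel:
$$\nabla N=\epsilon(K-u)e_r-\epsilon(Ke_r-e_\phi)=\epsilon(-ue_r+e_\phi).\tag{3.5}$$
Thus $\nabla^2J_1=\mathcal O(\epsilon)$ and $\nabla^2\psi=\mathcal O(\epsilon)$ on $\mathcal U$. Since $\chi\Phi''\le1$,
$$\nabla^2f_i=a_iI+\epsilon^{-12}\big(1-\chi\Phi''(v)\big)e_ze_z^T+\mathcal O(\epsilon)\succeq\tfrac12I .$$

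Finally, on $\mathcal T^+\subset\mathcal U$ we have $\chi=1$, $G=0$ and $\psi=zN-\epsilon^{-15}z^3/(6r)$. Differentiating this expression and using (3.5) gives the remaining claims in (3.4). $\square$

We next compute the steps of Algorithm 1 on (3.3). Let $\hat a_k=a(O_{k-\nu})$ and $\hat\sigma_k=\sigma(O_{k-\nu})$ for $k\ge\nu$, and let $\hat a_k=1$ and $\hat\sigma_k=0$ for $k<\nu$. Define
$$Z_k=\frac{\sigma(S_k)}{\hat a_k},\qquad X_k=\frac{\hat\sigma_k\,\sigma(S_k)}{\hat a_k^2}.$$
These variables depend only on the samples. They lie in $[-1,1]$, and $|Z_k|$ is bounded away from zero. We write $r_k,\phi_k,u_k,v_k$ for the coordinates of $w_k$.

**Lemma 3.4.** *Let $\epsilon$ and then $\bar\alpha$ be small, and let all $\alpha_j\le\bar\alpha$. If $w_0,\dots,w_k\in\mathcal T$, then $H_k=I/\hat a_k+\mathcal O(\epsilon^{3/4})$ and*
$$s_k=\frac{\alpha_kr_k}{\epsilon}\Big[X_kV(w_k)-\frac{Z_k}\epsilon e_z+\mathcal O(\epsilon^{1/2})\Big].\tag{3.6}$$

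*Proof.* We argue by induction, with a hypothesis that contains no hidden constants: for all $j<k$,
$$s_j\text{ is a nonzero multiple of }e_z+\xi_j,\qquad\|\xi_j\|\le\epsilon^{3/4},\qquad\|s_j\|\le\epsilon^{-3}\bar\alpha r_j.\tag{3.7}$$

Suppose that $k\ge\nu$. For small $\bar\alpha$, the segments $[w_j,w_{j+1}]$ with $k-\nu-m<j<k$ and $j\ge0$ lie in $\mathcal T^+$, and on them $\|V-V(w_k)\|\le\epsilon$. Multiplying a pair $(s_j,y_j)$ by a nonzero scalar does not change $H_k$. Integrating the Hessian along these segments and using (3.4), we may therefore take the pairs that define $H_k$ to be
$$\Big(e_z+\xi_j,\ \ a(O_j)(e_z+\xi_j)+\epsilon\sigma(O_j)V(w_k)+\mathcal O(\epsilon^{7/4})\Big).\tag{3.8}$$

These are within $\mathcal O(\epsilon^{3/4})$ of the reference pairs $(e_z,a(O_j)e_z)$. For the reference pairs, the initial matrix is $I/\hat a_k$, and each update only resets the $zz$ entry to $1/a(O_j)$. The final matrix is thus $I/\hat a_k$. The L-BFGS matrix is a smooth function of its at most $m$ pairs wherever all $y_j^Ts_j>0$, and there are finitely many reference configurations. Hence $H_k=I/\hat a_k+\mathcal O(\epsilon^{3/4})$.

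The secant equation for the newest pair in (3.8) now yields a sharper estimate for one column:
$$\begin{aligned}\hat a_kH_ke_z&=e_z+(I-\hat a_kH_k)\xi_{k-\nu}-\epsilon\hat\sigma_kH_kV(w_k)+\mathcal O(\epsilon^{7/4})\\&=e_z-\epsilon\frac{\hat\sigma_k}{\hat a_k}V(w_k)+\mathcal O(\epsilon^{3/2}).\end{aligned}\tag{3.9}$$
For $k<\nu$ we have $H_k=I$, and the final expression in (3.9) is valid as well. By (3.4),
$$\nabla F^{S_k}(w_k)=\epsilon^{-2}r_k\big[\sigma(S_k)e_z+\mathcal O(\epsilon^2)\big].$$
Multiplying by $-\alpha_kH_k$ gives (3.6).

Since $|Z_k|$ is bounded below, (3.6) shows that $s_k$ is a nonzero multiple of $e_z+\mathcal O(\epsilon)$, with length $\mathcal O(\epsilon^{-2}\alpha_kr_k)$. This proves (3.7) for $j=k$ when $\epsilon$ is small. $\square$

The term $Z_k/\epsilon$ in (3.6) is the largest, but by (3.1) it averages to zero. The next lemma makes this precise, in the manner of lock-in estimates for stochastic approximation [5]. Let $t_k=\sum_{j<k}\alpha_j$. We call the step lengths *admissible* if they are deterministic, nonincreasing, at most $\bar\alpha$, and $t_k\to\infty$.

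**Lemma 3.5.** *Let Assumptions A hold and fix $\epsilon\in(0,1)$. There exist $c,\bar\alpha>0$ such that, for admissible step lengths and any $T$, the following holds with probability at least $\prod_{k<T}(1-e^{-c/\alpha_k})$. For both $Y_k=Z_k$ and $Y_k=X_k-\bar X$,*
$$\Big|\sum_{k=j}^{l-1}\alpha_kY_k\Big|\le\epsilon^2(t_l-t_j)+\epsilon^{20}\qquad\text{for all }0\le j\le l\le T.\tag{3.10}$$

*Proof.* Let $D=L+\nu+1$ and $h=\epsilon^{20}/8$, and take $\bar\alpha\le\epsilon^2h/(8D)$. By A.2, the variables $(X_j,Z_j)$ with $j\le k$ are independent of those with $j\ge k+D$.

Divide the nonnegative integers into consecutive intervals $\mathcal I$ with $h\le\sum_{\mathcal I}\alpha_k\le2h$. Let $\mathcal I'$ be $\mathcal I$ without its first $D$ elements. Call $\mathcal I$ *good* if, for both choices of $Y$,
$$\Big|\sum_{k\in\mathcal I'}\alpha_k(Y_k-\mathbb EY_k)\Big|\le\epsilon^2h/2 .$$
These events are independent for different intervals.

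Hoeffding's inequality [8] states that a sum of independent variables with ranges of lengths $\delta_k$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum\delta_k^2)$. Apply it to each residue class of $\mathcal I'$ modulo $D$, with $\delta_k=2\alpha_k$ and $t=\epsilon^2h/(2D)$. If $\alpha$ is the first step length in $\mathcal I$, then $\sum\delta_k^2\le8h\alpha$. So $\mathcal I$ fails to be good with probability at most
$$4D\exp\Big(-\frac{\epsilon^4h}{16D^2\alpha}\Big)\le e^{-c/\alpha},\qquad c=\frac{\epsilon^4h}{32D^2},$$
provided $\bar\alpha$ is small. Hence all intervals contained in $[0,T)$ are good with at least the stated probability.

For $k\ge\nu$, the means $\mathbb EY_k$ are $L$-periodic, and by (3.1) they sum to zero over a period. Since $|Y_k|\le2$, summation by parts gives $|\sum_{\mathcal I'}\alpha_k\mathbb EY_k|\le2D\bar\alpha$. The $D$ omitted terms contribute at most $2D\bar\alpha$. A good interval therefore has $|\sum_{\mathcal I}\alpha_kY_k|\le\epsilon^2h$. Any range $[j,l)$ consists of whole intervals and at most two partial ones, and each partial one contributes at most $4h$. This proves (3.10). $\square$

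Combining these lemmas, we show that the iterates stay in the tube and follow it outward.

**Theorem 3.6.** *Suppose that Assumptions A hold, and let $m\ge1$. There exist functions $f_1,\dots,f_n\in C^\infty(\mathbb R^3)$, all minimized at the origin and satisfying $\frac12I\preceq\nabla^2f_i\preceq\Lambda I$, a nonempty open set $W\not\ni0$, and constants $c,\bar\alpha>0$ with the following property. For every $w_0\in W$, all admissible step lengths and every $T$, the iterates of Algorithm 1 satisfy*
$$\mathbb P\Big(\|w_k\|\ge\tfrac12\|w_0\|e^{ct_k}\ \text{ for all }k\le T\Big)\ge\prod_{k<T}\big(1-e^{-c/\alpha_k}\big).\tag{3.11}$$
*In particular, for every constant step length $\alpha\in(0,\bar\alpha]$,*
$$\mathbb E[F(w_k)-F^\star]\ge\tfrac1{16}\|w_0\|^2e^{c\alpha k}\xrightarrow{k\to\infty}\infty.\tag{3.12}$$
*If $\theta_\nu>0$ and $\delta>0$, the functions can be chosen so that (3.11) remains true when the event also requires $\|H_k-I\|\le\delta$ and $\|\nabla^2f_i(w_k)-I\|\le\delta$ for all $i$ and all $k\le T$.*

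*Proof.* Take the functions (3.3) and $W=\{r>10,\ |u|<\frac12,\ |v|<\frac12\}$. Assume that (3.10) holds. We show by induction that $w_l\in\mathcal T$ for all $l\le T$.

Suppose that $w_0,\dots,w_{l-1}\in\mathcal T$. For small $\bar\alpha$, the polygonal path up to $w_l$ lies in $\mathcal T^+$, and each step changes $u$ and $v$ by at most $\epsilon^2$. Choose $\phi$ continuously along this path. By (3.2) and (3.6), for $k<l$,
$$\begin{aligned}\phi_{k+1}-\phi_k&=\alpha_k\epsilon^{-1}\big[X_k+\mathcal O(\epsilon^{1/2})\big],\\u_{k+1}-u_k&=\alpha_k\epsilon^{-4}\big[-u_kX_k+\mathcal O(\epsilon^{1/2})\big],\\v_{k+1}-v_k&=\alpha_k\epsilon^{-17}\big[-v_kX_k-\epsilon^{-1}Z_k+\mathcal O(\epsilon^{1/2})\big].\end{aligned}\tag{3.13}$$
The Taylor remainders are $\mathcal O(C_\epsilon\epsilon^{-4}\alpha_k^2)$, and have been absorbed by taking $\bar\alpha$ small.

Suppose that $v_l>1$. Let $j$ be the smallest index such that $v_j,\dots,v_l$ all exceed $1-\epsilon$. Then $j\ge1$ and $v_j\le1-\epsilon+\epsilon^2$. Moreover, $v_k=1+\mathcal O(\epsilon)$ for $j\le k<l$. Summing the last line of (3.13) and using (3.10), we obtain
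$$v_l-v_j\le\epsilon^{-17}\Big[\big(-\bar X+\mathcal O(\epsilon^{1/2})\big)(t_l-t_j)+2\epsilon^{19}\Big]\le2\epsilon^2 .$$
Thus $v_l\le1-\epsilon+3\epsilon^2<1$, a contradiction. Since (3.10) is two-sided, the same argument applies to $-v$. It also applies to $\pm u$, with $\epsilon^{-4}$ in place of $\epsilon^{-17}$ and without the term in $Z_k$. Hence $|u_l|\le1$ and $|v_l|\le1$.

The first line of (3.13) and (3.10) give $\phi_l-\phi_0\ge\bar Xt_l/(2\epsilon)-1$. The quantity $K\log r-\phi-u$ is constant along the path, so
$$\log\frac{r_l}{r_0}=\epsilon^3\big[(\phi_l-\phi_0)+(u_l-u_0)\big]\ge\tfrac12\epsilon^2\bar Xt_l-3\epsilon^3 .$$
Let $c$ be the smaller of $\epsilon^2\bar X/2$ and the constant in Lemma 3.5. Then $r_l\ge0.9\,r_0e^{ct_l}>8$, which completes the induction. Since $\|w_l\|\ge r_l$ and $\|w_0\|\le1.1\,r_0$, this also proves (3.11).

Strong convexity gives $F(w)-F^\star\ge\frac14\|w\|^2$. For a constant step length, (3.11) therefore yields
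$$\mathbb E[F(w_k)-F^\star]\ge\tfrac1{16}\|w_0\|^2\big[e^{2c\alpha}(1-e^{-c/\alpha})\big]^k.$$
This implies (3.12), because $1-e^{-c/\alpha}\ge e^{-c\alpha}$ for small $\alpha$.

For the last claim, choose $a$ close to $\mathbf 1$ in Lemma 3.2, take $\epsilon$ small, and apply (3.4) and Lemma 3.4. $\square$

Diminishing step lengths do not prevent the divergence. For $\alpha_k=\beta/(k+k_0)$ with any $\beta>0$, (3.11) shows that $\|w_k\|\to\infty$ with a probability that tends to one as $k_0$ grows. Cautious updating with a threshold of at most $\frac12$ changes nothing, since every pair has $y^Ts\ge\frac12\|s\|^2$. By contrast, if $H_k=I$ and $\alpha\le1/\Lambda$, every step shrinks $\|w_k\|$ by a factor $1-\alpha/2$ or better, whatever the batches.

Theorem 3.6 also limits the scope of [2, Theorem 3.3]. Let exactly one of $n\ge3$ nodes fail at each iteration, uniformly and independently. Our functions then satisfy the hypotheses of that theorem. The batches are independent and unbiased, all subsampled Hessians are uniformly bounded and positive definite, and $\|\nabla F^S\|\le2\Lambda\|\nabla F\|$. The theorem would give linear convergence to $F^\star$ for small $\alpha$, contrary to (3.12).

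The step of its proof that fails is $\mathbb E_{S_k}[H_k\nabla F^{S_k}(w_k)]=H_k\nabla F(w_k)$. That step is valid for the second sampling strategy of [2]. It is also valid for node failures when $\nu=2$. In fact, the displayed BFGS formula in [2], read literally with the indexing used there, has $\nu=2$, whereas the pseudo-code and text use the newest pair at once.

Beyond the secant equation, the proof uses little about BFGS, and it extends to subsampled Newton methods. Meng et al. [11] prove linear convergence of such methods under interpolation when the Hessian and gradient samples are independent, and use a single batch in their experiments. The next result shows that independence cannot simply be dropped.

**Corollary 3.7.** *For either scheme with a subsampled overlap, including the case $O_k=S_k$, all conclusions of Theorem 3.6 hold for the iteration with $H_k=\nabla^2F^{O_k}(w_k)^{-1}$.*

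*Proof.* Take $\nu=0$ in the definitions, so that $\theta_0=n/b-1>0$. Lemmas 3.2, 3.3 and 3.5 are unchanged. On $\mathcal T$ we have $H_k=(\hat a_kI+\hat\sigma_k\nabla^2\psi(w_k))^{-1}$. The Neumann series and (3.4) give $H_k=I/\hat a_k+\mathcal O(\epsilon)$ and the final expression in (3.9). Thus Lemma 3.4 holds, and the proof of Theorem 3.6 applies. $\square$

### 3.2 Independent case

We now show that the lag $\nu^\star$ suffices, with or without interpolation.

**Assumption B.** *Each $f_i$ is twice continuously differentiable, and $\lambda I\preceq\nabla^2f_i\preceq\Lambda I$ on $\mathbb R^d$ for some $0<\lambda\le\Lambda$.*

Under this assumption, there are constants $0<\mu_1\le\mu_2$, depending only on $\lambda,\Lambda,m,d$, such that $\mu_1I\preceq H_k\preceq\mu_2I$; see [2, Lemma 3.1] and [6]. The lag plays no role in this bound. Indeed, after rescaling, each pair has the form $(s,Ms)$ with $\|s\|=1$ and $\lambda I\preceq M\preceq\Lambda I$. These pairs form a compact set, and $H_k$ is a continuous, positive definite function of at most $m$ of them.

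The iterate $w_k$ may still depend on $S_k$. We handle this by comparing it with an earlier iterate, as is standard for Markovian noise [3].

**Theorem 3.8.** *Suppose that Assumption B holds, and let $\Gamma=\max_i\|\nabla f_i(w^\star)\|$. Consider any scheme of Section 2.2 with $\nu\ge\nu^\star$. There exist $\bar\alpha,C>0$, depending only on $\lambda,\Lambda,m,d,L$, such that for every constant step length $\alpha\le\bar\alpha$, every $w_0$ and all $k\ge0$,*
$$\mathbb E[F(w_k)-F^\star]\le(1-\alpha\mu_1\lambda)^k[F(w_0)-F^\star]+C\alpha\Gamma^2 .$$

*Proof.* In the fault-tolerant scheme, let $\mathcal F_j$ be generated by the batches up to $S_j$, and set $q=1$. In the other schemes, let $\mathcal F_j$ be generated by the blocks up to $B_j$, and set $q=\nu^\star$. In every case $S_k$ is independent of $\mathcal F_{k-q}$.

The pair $(s_j,y_j)$ is $\mathcal F_{j+1}$-measurable in the fault-tolerant scheme, and $\mathcal F_j$-measurable in the others. Since $\nu\ge\nu^\star$, both $H_k$ and $\bar w=w_{\max\{k-q+1,0\}}$ are $\mathcal F_{k-q}$-measurable. Therefore
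$$\Delta_k(w)=\nabla F(w)^TH_k\big(\nabla F^{S_k}(w)-\nabla F(w)\big)$$
satisfies $\mathbb E\Delta_k(\bar w)=0$.

Let $R_j=\|w_j-w^\star\|+\Gamma$, and let $C$ denote a constant that may change from line to line. Every component gradient at $w_j$ has norm at most $CR_j$. Hence $\|s_j\|\le C\alpha R_j$ and $R_{j+1}\ge(1-C\alpha)R_j$. For small $\alpha$, it follows that $R_j\le2R_k$ whenever $k-q<j\le k$, and that $\|w_k-\bar w\|\le C\alpha R_k$. Lipschitz continuity of the gradients then gives
$$|\Delta_k(w_k)-\Delta_k(\bar w)|\le C\alpha R_k^2.$$
Using $\nabla^2F\preceq\Lambda I$, we obtain
$$F(w_{k+1})\le F(w_k)-\alpha\mu_1\|\nabla F(w_k)\|^2-\alpha\Delta_k(\bar w)+C\alpha^2R_k^2 .$$

Strong convexity gives
$$\|\nabla F(w_k)\|^2\ge2\lambda(F(w_k)-F^\star),\qquad R_k^2\le\frac4\lambda(F(w_k)-F^\star)+2\Gamma^2.$$
Taking expectations,
$$\mathbb E[F(w_{k+1})-F^\star]\le(1-2\alpha\mu_1\lambda+C\alpha^2)\,\mathbb E[F(w_k)-F^\star]+C\alpha^2\Gamma^2 .$$
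For small $\alpha$, the factor in parentheses is at most $1-\alpha\mu_1\lambda\in(0,1)$. Iterating the inequality proves the result. $\square$

Call Algorithm 1 *reliable* for a given scheme, lag and memory if, on every problem satisfying Assumption B with $\Gamma=0$, we have $\mathbb E[F(w_k)]\to F^\star$ from every starting point for all sufficiently small constant step lengths. Lemma 3.1 and Theorems 3.6 and 3.8 together answer the question of this paper.

**Corollary 3.9.** *For each scheme of Section 2.2 and each memory $m\ge1$, Algorithm 1 is reliable if and only if $\nu\ge\nu^\star$.*

## 4. Final Remarks

We have shown that independent batches, a common minimizer and accurate Hessian approximations do not together ensure convergence of the multi-batch L-BFGS method. With node failures, holding each pair back for one more iteration restores the guarantee, at the cost of storing two more vectors. With reshuffling, which is harmless for the stochastic gradient method [12], no lag shorter than an epoch suffices.

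These are worst-case results, and they do not conflict with the good performance reported in [2]. Our functions depend on the scheme and the memory, they are very ill-conditioned outside the tube, and we have not tried to optimize the constants. For constant step lengths, we prove divergence in expectation, and growth with high probability over a number of iterations exponential in $1/\alpha$. We do not prove almost sure divergence.

The analysis does not cover full-memory BFGS, line searches or adaptively growing batches. It also leaves open whether the same divergence can occur for quadratic components, and how large the condition number must be for a given batch size.
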